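# A Short Convergence Analysis of Collaborative End-to-End Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** A learning law can be trusted in a control loop only as far as its convergence proof can be checked. Li and Cheah stated that the training errors of a collaborative deep network with smooth activations tend to zero. Their argument expands a trace objective term by term and then discards a Taylor remainder as negligible. This paper replaces the expansion by a single square, which gives their theorem, on their premise, in a few lines. The same inequality is then used to remove that premise for training in epochs from a generic initialization, where the convergence is shown to be geometric. A two-sample example shows that starting close to ideal weights does not by itself justify discarding the remainder.

**Keywords:** Collaborative learning, Convergence, Smooth activations, Error bound

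## I. Introduction

When all layers of a deep network are trained at once, two effects complicate the analysis. Each output is nonlinear in the hidden weights, and the input of each layer moves while the earlier layers learn.

In [1], Li and Cheah trained a chain of two-layer sub-systems together with a collaborative output layer, and gave a gain condition for all training errors to vanish. Theirs is the only proof of this theorem known to us. In [2], a related continuous-time controller was analyzed with the remainder retained, but with extra damping and robustifying terms. In [3], layers trained in parallel on local losses were shown to approach stationarity, assuming decreasing steps and a summable drift of the inputs.

The tools used below have a longer history. The squared distance to ideal weights is the objective of [1], and it was used for a single neuron with a monotone output in [4]. Error bounds are a classical route to geometric convergence [5]. In [6], stochastic gradient descent on one loss was analyzed through the distance to the *nearest* interpolating solution, and that idea is borrowed here. Scaling coordinates geometrically to make a triangular map almost diagonal is a standard device of matrix analysis [7].

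However, one step of [1] is a premise and not a deduction: the remainder is declared negligible because the errors are small after pretraining. The discarded term is of order (output error) × (weight error)², while the retained term is of order (output error)². The first need not be the smaller.

In this paper, the three update laws are written as one, and one inequality is derived for it. Part (a) of the theorem below is the result of [1] with its premise made explicit, and it follows by summing that inequality. No trace expansion, Taylor expansion or separate boundedness argument is needed for it. Part (b) dispenses with the premise in the training procedure that [1] describes: random hidden weights, pretraining, and repeated passes through a data set.

## II. Convergence of Collaborative End-to-End Learning

The network has $n-1$ sub-systems and a collaborative layer. At step $k$ it receives an input $x_1(k)$ with label $y(k)$. The argument $k$ is omitted where possible. For $j<n$,

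$$
\hat\sigma_j=\sigma_j(\hat W_jx_j),\qquad x_{j+1}=\hat\sigma_j,\qquad g_j=\hat W_j^{\triangleright}\hat\sigma_j,\qquad \hat y_j=\phi_o(g_j), \tag{1}
$$

and the collaborative layer computes

$$
\hat\phi_{sub}=[\hat y_1;\dots;\hat y_{n-1}],\qquad g_n=\hat W_n\hat\phi_{sub},\qquad \hat y_n=\phi_c(g_n). \tag{2}
$$

All activations are smooth and act entrywise. The slopes of $\phi_o$ and $\phi_c$ lie in $[0,f_{\phi M}]$, and the labels lie in their ranges. The errors are $e_j=y-\hat y_j$, and $|\cdot|$ is the Euclidean or Frobenius norm.

With $\alpha_j=\alpha_j^{\triangleright}$, the fine-tuning laws of [1] are

$$
\begin{aligned}
\hat W_j(k+1)&=\hat W_j+\alpha_jS_j\hat W_j^{\triangleright T}L_je_jx_j^T,\\
\hat W_j^{\triangleright}(k+1)&=\hat W_j^{\triangleright}+\alpha_jL_je_j\hat\sigma_j^T,\\
\hat W_n(k+1)&=\hat W_n+\alpha_nL_ne_n\hat\phi_{sub}^T .
\end{aligned} \tag{3}
$$

Here $\alpha_j>0$, $S_j=\operatorname{diag}\sigma_j'(\hat W_jx_j)$, and $L_j(k)$ is diagonal with entries in a fixed interval $[L_{jm},L_{jM}]\subset(0,\infty)$.

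Let $\theta_j=(\hat W_j,\hat W_j^{\triangleright})$ for $j<n$, let $\theta_n=\hat W_n$, and let $J_j=\partial g_j/\partial\theta_j$. Explicitly, $J_j(P,Q)=\hat W_j^{\triangleright}S_jPx_j+Q\hat\sigma_j$ and $J_nQ=Q\hat\phi_{sub}$. The three laws are then the single law

$$
\theta_j(k+1)=\theta_j+\alpha_jJ_j^TL_je_j,\qquad j=1,\dots,n. \tag{4}
$$

The constants $d_j$ are bounds $J_jJ_j^T\preceq d_jI$ along the iterates, where

$$
J_jJ_j^T=|\hat\sigma_j|^2I+|x_j|^2\hat W_j^{\triangleright}S_j^2\hat W_j^{\triangleright T}\quad(j<n),\qquad J_nJ_n^T=|\hat\phi_{sub}|^2I.
$$

This is their role in the inequality that introduces them in [1]. The gain condition of [1] reads

$$
c_j:=\alpha_j\Big(\frac{2L_{jm}}{f_{\phi M}}-\alpha_jd_jL_{jM}^2\Big)>0,\qquad j=1,\dots,n. \tag{5}
$$

Let $t_j$ be a vector that the $j$th output activation maps to $y$. For any reference weights $\theta^*$, put

$$
u_j=\theta_j^*-\theta_j,\qquad \delta_j=t_j-g_j,\qquad r_j=\delta_j-J_ju_j .
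$$

By the mean value theorem, each entry of $e_j$ is the matching entry of $\delta_j$ times a number in $[0,f_{\phi M}]$. Hence $e_j^TL_j\delta_j\ge L_{jm}|e_j|^2/f_{\phi M}$, and (4) gives

$$
\begin{aligned}
|u_j(k+1)|^2&=|u_j|^2-2\alpha_je_j^TL_j(\delta_j-r_j)+\alpha_j^2|J_j^TL_je_j|^2\\
&\le |u_j|^2-c_j|e_j|^2+2\alpha_je_j^TL_jr_j .
\end{aligned} \tag{6}
$$

In [1], $\theta^*$ consists of ideal weights, for which $t_j=W_j^{\triangleright}\sigma_j(W_jx_j)$ and $t_n=W_n\hat\phi_{sub}$. Then $r_n=0$, and the last term of (6), summed over $j$, is exactly what [1] discards. We call the remainder *negligible* if, for some $\tau<1$ and all $k$,

$$
2\sum_j\alpha_je_j^TL_jr_j\le\tau\sum_jc_j|e_j|^2 . \tag{7}
$$

This asks less than [1], where the left side is replaced by zero.

In pretraining, the hidden weights are frozen at a random value $\bar W$, and [1] assumes that ideal output weights exist for that value. Inequality (6) then applies to the output weights alone, with $r_j=0$. Under (5), the weights therefore stay bounded, and the errors and increments tend to zero. On a finite data set, long enough pretraining thus makes the errors on all samples as small as desired.

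For a data set of $N$ samples, an *epoch* presents each sample once, in any order. Let $Y$ be the matrix whose columns are the labels, and let $T=\phi_o^{-1}(Y)$ when $\phi_o'>0$. Let $H_j$ be the matrix whose columns are the $N$ values of $\hat\sigma_j$. It depends only on the hidden weights. Call $\bar W$ *regular* if the ranks of all $H_j$ and all $[H_j;T]$ are constant near $\bar W$. Regular weights form a dense open set, which has full measure for analytic activations such as sigmoid and tanh (see the Appendix).

**Theorem.** *Let the network (1), (2) be fine-tuned by (3), with gains satisfying (5). Then $e_j(k)\to0$ for $j=1,\dots,n$ in each of the following cases.*

*(a) The data sequence is arbitrary and, as in [1], the remainder is negligible.*

*(b) A finite data set is presented in epochs, $\phi_o'$ and $\phi_c'$ are positive, and fine-tuning starts from regular hidden weights $\bar W$ with sufficiently small errors. Precisely, for every $B$ there is $\eta>0$ such that it suffices to have $|\theta(0)|\le B$ and all errors on the data set at most $\eta$.*

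*In case (b) nothing is assumed about the remainder, the errors decay geometrically, and the weights converge. The number $\eta$ may depend on $\bar W$, but not on the sample orders or on the choice of the $L_j(k)$ within their bounds.*

**Proof.** (a) Let $V=\sum_j|u_j|^2$. By (6) and (7),

$$
V(k+1)\le V(k)-(1-\tau)\sum_jc_j|e_j(k)|^2 .
$$

Therefore $\sum_k\sum_jc_j|e_j(k)|^2\le V(0)/(1-\tau)$, and every error tends to zero.

(b) Write $e^i(\theta)=(e^i_1,\dots,e^i_n)$ for the errors on sample $i$, and let $Z$ be the closed set of weights at which they vanish for all $i$. It suffices to show that each $\bar\theta\in Z$ with hidden weights $\bar W$ has an open neighborhood from which the conclusion holds. Indeed, the weights with hidden part $\bar W$ and norm at most $B$ that lie outside these neighborhoods form a compact set disjoint from $Z$. On that set the largest error exceeds some $\eta>0$.

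Fix such a $\bar\theta$ and work in a small ball around it. For $0<\epsilon\le1$, define

$$
\|v\|^2=\sum_{j=1}^n\epsilon^{2j}|v_j|^2,\qquad D(\theta)=\min_{\theta^*\in Z}\|\theta^*-\theta\| .
$$

Below, $C$ denotes positive constants that do not depend on $\epsilon$. Since $\sum_l\epsilon^l|b_l|\le\sqrt n\,\|b\|$,

$$
\begin{aligned}
|a_j|\le\textstyle\sum_{l\le j}|b_l|\ \text{ for all } j&\ \Longrightarrow\ \|a\|\le n\|b\|,\\
|a_j|\le\textstyle\sum_{l<j}|b_l|\ \text{ for all } j&\ \Longrightarrow\ \|a\|\le n\epsilon\|b\|.
\end{aligned} \tag{8}
$$

The function $g_j$ is smooth and depends only on $\theta_1,\dots,\theta_j$. So (8) and (4) give

$$
\|e^i(\theta)-e^i(\theta')\|\le C\|\theta-\theta'\|,\qquad \|\theta(k+1)-\theta(k)\|\le C\|e(k)\| . \tag{9}
$$

*The remainder is small.* For $\theta^*\in Z$ we have $t_j=g_j(\theta^*)$. Move from $\theta$ to $\theta^*$ first in block $j$, using Taylor's theorem, and then in the earlier blocks. This gives $|r_j|\le C|u_j|^2+C\sum_{l<j}|u_l|$. If $\theta$ and $\theta^*$ are within Euclidean distance $\epsilon$ of $\bar\theta$, then (8) yields

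$$
\|r\|\le C\epsilon\|u\| . \tag{10}
$$

*An exact fit is nearby.* Since $\bar\theta\in Z$, the matrices $H_j$ and $[H_j;T]$ have equal rank at $\bar W$, and by regularity also near $\bar W$. There $TH_j^\dagger H_j=T$, and the pseudoinverse $H_j^\dagger$ is bounded because the rank is constant. Adding

$$
(T-\hat W_j^{\triangleright}H_j)H_j^\dagger
$$

to $\hat W_j^{\triangleright}$ therefore makes sub-system $j$ exact and affects no other sub-system. After these corrections, the collaborative layer has the input matrix $H_*=[Y;\dots;Y]$, as it has at $\bar\theta$. Adding $(\phi_c^{-1}(Y)-\hat W_nH_*)H_*^\dagger$ to $\hat W_n$ makes it exact too.

The output slopes are bounded below on bounded sets, so $|\delta_j|\le C|e_j|$. Also, $H_*$ differs from the uncorrected collaborative input by the sub-system errors. The correction of block $j$ thus has norm at most $C\sum_i\sum_{l\le j}|e_l^i(\theta)|$. By (8),

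$$
D(\theta)\le C\sum_{i=1}^N\|e^i(\theta)\| . \tag{11}
$$

*Each epoch contracts $D$.* Let an epoch run from $\theta$ to $\theta^+$. Write $D=D(\theta)$, and take as reference $\theta^*$ a point of $Z$ nearest to $\theta$. By (9), a step multiplies the distance to $\theta^*$, or to $\bar\theta$, by at most $C$. Hence, if $\theta$ is close enough to $\bar\theta$, then $\theta^*$ and all iterates of the epoch are within $\epsilon$ of $\bar\theta$, and throughout the epoch

$$
\|u(k)\|\le CD,\qquad \|e(k)\|\le CD,\qquad \|r(k)\|\le C\epsilon D. \tag{12}
$$

Every sample $i$ occurs in the epoch, so (9) gives $\|e^i(\theta)\|\le C\sum_k\|e(k)\|$, with the sum taken over the epoch. By (11), $D^2\le C\sum_k\|e(k)\|^2$. Now multiply (6) by $\epsilon^{2j}$ and sum over $j$ and over the epoch. With $c=\min_jc_j$,

$$
D(\theta^+)^2\le D^2-c\sum_k\|e(k)\|^2+C\epsilon D^2\le\Big(1-\frac cC+C\epsilon\Big)D^2 .
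$$

Fix $\epsilon$ so small that $D(\theta^+)\le qD$ for some $q\in(0,1)$.

By (12), an epoch moves the weights by at most $CD$. As long as the contraction applies, the total movement is therefore at most $C\|\theta(0)-\bar\theta\|/(1-q)$. If $\theta(0)$ is close enough to $\bar\theta$, induction shows that the contraction applies to every epoch. Thus the weights converge, and by (12) the errors decay geometrically. ∎

The constants $d_j$ can be fixed before training. In (a), induction keeps the weights in the ball $V\le V(0)$, so for bounded inputs a bound on that ball suffices. In (b), a bound on the ball $|\theta|\le B+1$ suffices.

## III. Case Studies

Two cases indicate the reach of part (b) and the need for a hypothesis beyond closeness to ideal weights.

### A. Sigmoid and tanh networks

Let the hidden activations be sigmoid or tanh, and let the output activations be sigmoid, tanh or the identity. If $\bar W$ is drawn from a distribution with a density, it is regular with probability one. Under the pretraining assumption of [1], part (b) then applies after finitely many pretraining epochs.

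For the collaborative layer, it is enough that some $W_n$ satisfy $y=\phi_c(W_n[y;\dots;y])$ on the labels. This is automatic when $\phi_c$ is the identity. During pretraining, $r_n=W_n[e_1;\dots;e_{n-1}]$ is then square summable. The bound $2\alpha_ne_n^TL_nr_n\le\frac{c_n}{2}|e_n|^2+C|r_n|^2$ in (6) again gives bounded weights and vanishing errors.

For arbitrary labels, the pretraining assumption requires $\operatorname{rank}H_j=N$, and hence wide layers. The proof also covers narrow networks with identifiable weights, because regularity was used only for (11). Suppose that at some $\bar\theta\in Z$ each $J_j$ with $j<n$, stacked over the samples, is injective. With $u=\bar\theta-\theta$, the identity $J_ju_j=\delta_j-r_j$ gives

$$
|u_j|\le C\sum_i|e_j^i|+C|u_j|^2+C\sum_{l<j}|u_l| .
$$

Absorb the quadratic term, use induction on $j$, and correct $\hat W_n$ as before. This proves (11), and so geometric convergence holds from every start near $\bar\theta$.

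### B. A remainder that cannot be discarded

Take $n=3$, scalar sub-systems, identity output activations, and the smooth bounded hidden activation

$$
\sigma(s)=1+e^{-1/s^2}\sin(1/s),\qquad \sigma(0)=1 .
$$

Alternate the samples $(x,y)=(0,1)$ and $(1,1)$. Take the ideal weights $W_1=W_2=0$, $W_1^{\triangleright}=W_2^{\triangleright}=1$ and $W_3=(0,1)$. The function $\sigma$ has local maxima $w$ arbitrarily close to $0$ with $\sigma(w)>1$. Start at the ideal weights, except that $\hat W_1=w$.

Then $e_2=e_3=0$ forever, and the ideal weights reproduce the label at every step. Since $x\sigma'(wx)=0$ on both samples, $\hat W_1$ never moves. With $\alpha_j=1$ and $L_j=1/5$, the weight $a=\hat W_1^{\triangleright}$ stays in $[1/\sigma(w),1]$, and (5) holds with $d_j=5$.

The error $e_1$ alternates between $1-a$ and $1-\sigma(w)a$. If it tended to zero, the increments of $a$ would tend to zero, while alternate values of $a$ would tend to $1$ and to $1/\sigma(w)$. This is impossible.

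Thus ideal weights, the gain condition and arbitrarily small initial weight errors do not imply convergence. The example violates both (7) and the pretraining assumption, since no output weight fits the data at $\hat W_1=w$.

## IV. Conclusion

On its own premise of a negligible remainder, the theorem of [1] follows by summing the single inequality (6). For a finite data set, regular hidden weights and positive output slopes, the same inequality proves geometric convergence without that premise. For non-repeating data, as in online control, only part (a) is claimed, and the premise remains a hypothesis there as it is in [1].

## Appendix

Let $M$ be one of the finitely many matrices $H_j$ and $[H_j;T]$, viewed as a function of the hidden weights. In any nonempty open set, choose a point where the rank of $M$ is largest. A nonzero minor stays nonzero nearby, so the rank is constant near that point. The rank of each $M$ is therefore locally constant on a dense open set. The regular weights are the intersection of these sets, which is again dense and open.

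If the hidden activations are real analytic, so are the minors of $M$. A real analytic function on $\mathbb R^m$ that is not identically zero vanishes only on a set of Lebesgue measure zero [8]. Hence each $M$ has its maximal rank almost everywhere, and almost every $\bar W$ is regular.
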